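# Secret Sampling for Learning from Patient Agents: Applications to Distributionally Robust Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sum methods for decision-dependent learning query the same $n$ agents over many epochs and treat every answer as a myopic best response. A patient agent may instead answer so as to steer the training. We study this problem for Wasserstein-robust strategic classification with a smooth loss, truthful positive agents, and unknown convex costs that are homogeneous of a known degree. Agents see the posted classifiers but not one another's responses. They do not discount the future, and their stake in the outcome is at most $\lambda$. Our only behavioral assumption is that no agent would gain in expectation by switching to myopic play, which holds at every Nash equilibrium.

We give a method that listens to one secretly drawn agent per step. Its excess risk is $O((\lambda/n)^{1/3})$, independently of the dimension. Under the same behavioral assumption, we prove a matching lower bound for every learner, in high dimension, at Wasserstein radius zero, and for $1\le\lambda\ll n$. The lower bound rests on the fact that an accurate classifier reveals whether individual agents have deviated from a collusive plan.

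## 1 Introduction

Learning algorithms are increasingly trained on data supplied by the people whom they will later judge. Strategic classification [HMPW16, DRS+18] and performative prediction [PZMH20] model this by letting the data respond to the deployed classifier. The response map is usually unknown, so the learner must probe it.

Maheshwari, Chiu, Mazumdar, Sastry and Ratliff [MCM+22] formulated a Wasserstein distributionally robust version of strategic classification (WDRSC). They reduced it to a finite-sum min-max problem and proposed a zeroth-order method that revisits the same $n$ agents in every epoch. Each agent is assumed to optimize against the current classifier alone. An agent who is queried repeatedly, however, has a reason to consider how her answers affect later classifiers.

The ride-sharing example that motivates their work is of this kind. Drivers who withhold supply to provoke a price increase give up income now in order to move the platform's algorithm. A large population does not by itself prevent such behavior. If the posted decisions reveal individual deviations, arbitrarily many small agents can sustain collusion [Gre80]. The existing guarantee for non-myopic strategic classification [HLNW22] avoids the difficulty by assuming that the agent discounts the future.

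In this work, we ask how accurately one can learn when agents are fully patient. In the model described below, the worst-case number of agents needed for accuracy $\epsilon$ is $\Theta(\lambda/\epsilon^3)$.

**Contributions.** Call a strategy profile *rational* if no agent would gain in expectation by switching to myopic play. Throughout, agents observe the posted classifiers but not the responses of other agents.

I) We analyze a secret-sampling method for convex finite-sum problems whose components are held by patient agents. If responses yield approximate subgradients (Assumption 3.1), its excess loss is $O((\lambda/n)^{1/3})$ at every rational profile. With coalitions of size $m$, $n$ is replaced by $n/m$ (Theorem 4.1).

II) We verify that assumption for WDRSC with a smooth loss, truthful positive agents, and homogeneous costs of known degree (Theorem 5.3). Two responses give a subgradient whose error is *linear* in the utility that the agent gave up. The costs need be neither smooth nor strongly convex. For Lipschitz losses we also obtain average Stackelberg regret $O(n^{-1/4}+T^{-1/3})$ over $T$ epochs without discounting (Corollary 5.4).

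III) We prove that no learner improves on $(\lambda m/n)^{1/3}$ over all rational profiles, in high dimension and at radius zero. This holds for the logistic loss when agents care about an accept-or-reject decision (Theorem 6.1). For the linear loss and single agents, it also holds when the agents care only about their own accumulated utility, up to an arbitrarily small slack in rationality (Theorem 6.2). We do not claim these lower bounds for the smaller class of exact Nash equilibria of the unrestricted game.

## 2 Related Work

Our work builds on four lines of research.

**Strategic Classification and Performative Prediction.** The response model is due to Dong et al. [DRS+18], who showed that homogeneous costs make the learner's problem convex. The robust objective is from [MCM+22]. Recent work develops derivative-free methods [HT25, DXD26] and Wasserstein-robust formulations [WWJ26] for a fixed response map, and so does not address manipulation of the training process. The idea of obtaining a gradient by solving a perturbed inner problem appears in [Dom10]. Our estimator uses a finite rescaling, which is exact under homogeneity and tolerates dishonest answers.

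**Learning Against Non-Myopic Agents.** A single buyer who does not discount can force linear regret [ARS13]. The closest earlier work is that of Haghtalab, Lykouris, Nietert and Wei [HLNW22]. They reduce learning against a discounting agent to learning from approximate best responses, and apply the reduction to strategic classification. We follow the same two-step plan. Their bounds grow with the agent's effective horizon, whereas ours use the size of the population in place of impatience. To our knowledge, no previous guarantee for this classification model covers undiscounted agents.

**Privacy and Large Games.** Limiting each participant's influence yields approximate truthfulness [MT07], an idea applied to repeated auctions in [LHW18, ACK+19]. Noisy public signals force nearly myopic play in large repeated games [Gre80, FLP98, PRU16]. Lemma A.1 is an instance of this principle. In our problem the learner designs the signal, and we determine how little it can reveal while remaining accurate. Solution concepts that test a single designated deviation appear in [NR10].

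**Tracing.** Fingerprinting arguments show that accurate high-dimensional statistics expose their inputs [BUV14, DSS+15]. Attias et al. [ADH+24] show that accurate convex learners must memorize on the order of $\epsilon^{-2}$ samples. Lemma C.2 is an elementary version of this phenomenon. We use it to enforce collusion, together with a hidden-direction construction in the tradition of [NY83].

## 3 Preliminaries

We consider the problem
$$\min_{u\in\mathcal U}\ L(u):=\frac1n\sum_{i=1}^nL_i(u),$$
where $L_i$ is associated with agent $i$ and is unknown to the learner. Agent $i$ has an observable label, a response set $\mathcal Z_i$, and a utility $\pi_i(z;\theta)$ for answering a posted decision $\theta$ with $z\in\mathcal Z_i$. Define
$$\Phi_i(\theta):=\max_{z\in\mathcal Z_i}\pi_i(z;\theta),\qquad r_i(z;\theta):=\Phi_i(\theta)-\pi_i(z;\theta)\ge0 .$$
We call $r_i$ the agent's *sacrifice*. Her *myopic strategy* always plays a fixed measurable best response, and so sacrifices nothing.

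**Protocol.** An *environment* is a random state $\omega$ that specifies the agents' losses, utilities and stakes, together with any randomness they use. In each epoch $t=1,\dots,T$, the learner posts one decision $\theta_t$ and every agent gives a response $z_{i,t}$. The learner sees labels and responses under fixed pseudonyms, which are assigned uniformly at random and hidden from the agents. It then returns $\hat u\in\mathcal U$. The *transcript* is $(\theta_1,\dots,\theta_T,\hat u)$.

A strategy is any measurable rule $z_{i,t}=\sigma_i(\omega,\theta_1,\dots,\theta_t)$. This covers complete or partial information, and private or shared randomness. Agents cannot observe the learner's coins or the other agents' responses.

**Payoffs.** Agent $i$ receives
$$P_i:=V_i-\bar r_i,\qquad \bar r_i:=\frac1T\sum_{t=1}^Tr_i(z_{i,t};\theta_t).$$
Her *stake* $V_i$ is a function of $\omega$ and the transcript. For each $\omega$, it takes values in an interval of length $\lambda>0$. Writing $\hat\theta$ for the returned classifier, two examples are the following.

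- *Accumulated utility.* The payoff is $\frac1T\sum_t\pi_i(z_{i,t};\theta_t)+\Lambda\Phi_i(\hat\theta)$, where deployment lasts $\Lambda$ times as long as training. Here $V_i=\frac1T\sum_t\Phi_i(\theta_t)+\Lambda\Phi_i(\hat\theta)$. In the model of Section 5, $\lambda=O(1+\Lambda)$.
- *Acceptance stakes.* Here $V_i=\lambda$ if $\hat\theta$ scores a given feature vector above a given cutoff, and $V_i=0$ otherwise.

**Definition 3.1 ($\gamma$-rational profile).** Let the agents be partitioned into coalitions of size at most $m$. A profile is *$\gamma$-rational* if no coalition can raise the expected average payoff of its members by more than $\gamma$ by switching all of them to the myopic strategy.

For $m=1$, every Nash, Bayes–Nash or coarse correlated equilibrium is $0$-rational. Conversely, a $0$-rational profile is a Nash equilibrium of the game in which each agent chooses in advance between her given strategy and the myopic one. The definition therefore suits a learner who does not know which strategies the agents are able to carry out. The myopic profile is always $0$-rational, so the class is never empty.

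**Assumption 3.1.**

(i) The set $\mathcal U\subset\mathbb R^{d_u}$ is convex and compact with diameter at most $D$, and each $L_i$ is convex.

(ii) For each $u\in\mathcal U$, the learner knows two decisions $\theta'(u)$ and $\theta''(u)$. From agent $i$'s label and *any* responses $z',z''\in\mathcal Z_i$ to these decisions, it can compute a vector $\hat F_i$ with $\|\hat F_i\|\le B$ such that, for all $u^\circ\in\mathcal U$,
$$L_i(u^\circ)\ge L_i(u)+\langle\hat F_i,u^\circ-u\rangle-C_0\big(r_i(z';\theta'(u))+r_i(z'';\theta''(u))\big).\tag{1}$$

## 4 Algorithms and Performance

### 4.1 Secret-Sample Descent

In the method below, every agent bears the cost of her responses, but only one agent is heard in each round. That agent is drawn afresh after all responses are in.

> **Algorithm 1: Secret-Sample Descent**
>
> **Input:** number of rounds $K$, step size $\eta$, initial point $u_1\in\mathcal U$.
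>
> For $k=1,\dots,K$:
> 1. Post $\theta'(u_k)$ for one epoch and $\theta''(u_k)$ for the next.
> 2. Privately draw $I_k$ uniformly from $[n]$. Compute $F_k:=\hat F_{I_k}$ from that agent's two responses.
> 3. Set $u_{k+1}:=\mathrm{Proj}_{\mathcal U}(u_k-\eta F_k)$.
>
> **Output:** $\hat u:=\frac1K\sum_{k=1}^Ku_k$.

The *Gaussian variant* instead uses $F_k:=\frac1n\sum_i\hat F_i+\mathcal N(0,\varsigma^2I)$.

### 4.2 Guarantees Against Patient Agents

**Theorem 4.1.** *Suppose Assumption 3.1 holds, and run Algorithm 1 with $\eta=D/(B\sqrt K)$.*

*(a) At every $\gamma$-rational profile,*
$$\mathbb E\big[L(\hat u)-\min L\big]\le\frac{BD}{\sqrt K}+2C_0\Big(\frac{\lambda mK}{n}+\gamma\Big).$$
*If $\lambda m\le n$ and $K=\lceil(n/\lambda m)^{2/3}\rceil$, this is at most $(BD+4C_0)(\lambda m/n)^{1/3}+2C_0\gamma$.*

*(b) Whatever the other agents do, no coalition can improve on myopic play by more than $\lambda mK/n$ per member.*

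*(c) Run the Gaussian variant with $\varsigma^2=B^2K\lambda m/(n\sqrt{d_u})$ and $\eta=D/\sqrt{K(B^2+\varsigma^2d_u)}$. At every $\gamma$-rational profile,*
$$\mathbb E\big[L(\hat u)-\min L\big]\le\frac{BD}{\sqrt K}+(BD+2C_0)\Big(\frac{\lambda m\sqrt{d_u}}{n}\Big)^{1/2}+2C_0\gamma .$$

The proof is in Appendix A.

*Remark.* The bound in (a) eventually increases with $K$. Each additional round reduces the optimization error but exposes one more agent. Section 6 shows that this conflict is unavoidable in high dimension, while part (c) gives a better rate in low dimension.

## 5 Applications to Decision-Dependent DRO

### 5.1 Model for Strategic Response

Agent $i$ has features $x_i\in\mathbb R^d$ and a label $y_i\in\{-1,+1\}$. As in [DRS+18, MCM+22], positive agents report their true features, so $\mathcal Z_i=\{x_i\}$. A negative agent has $\mathcal Z_i=\mathbb R^d$ and
$$\pi_i(z;\theta)=\langle z,\theta\rangle-g_i(z-x_i),\qquad\Phi_i(\theta)=\langle x_i,\theta\rangle+g_i^*(\theta),$$
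where $g_i^*$ is the convex conjugate of her cost. The loss is $\ell(z,y;\theta)=\phi(\langle z,\theta\rangle)-y\langle z,\theta\rangle$. The learner must return a classifier in the Euclidean unit ball. During training it may post classifiers of norm up to $3$.

**Assumption 5.1.** Let $p>1$ be known to the learner, and let $1/p+1/q=1$.

(i) Each $g_i$ is finite, convex, positive away from $0$, and positively homogeneous of degree $p$.

(ii) We have $\|x_i\|\le G$ and $g_i^*(\theta)\le G\|\theta\|^q/q$.

(iii) The function $\phi$ is convex and $\beta$-smooth, and $\psi(t):=\phi(t)+t$ is non-decreasing.

Up to a factor of two, the logistic loss corresponds to $\phi(t)=2\log(1+e^t)-t$.

By [DRS+18], every best response $b_i(\theta)$ of a negative agent has the same score,
$$S_i(\theta):=\langle b_i(\theta),\theta\rangle=\langle x_i,\theta\rangle+q\,g_i^*(\theta).$$
For a positive agent, $S_i(\theta)=\langle x_i,\theta\rangle$.

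### 5.2 The WDRSC Objective

Let $\delta\ge0$ be the Wasserstein radius and let $\kappa>0$ weight label changes in the transport cost. We take as our objective the dual form derived in [MCM+22, Appendix B.2], with the per-agent maximizations carried out:
$$L_i(\theta,\alpha)=\alpha\delta+\begin{cases}\psi(S_i(\theta)),&y_i=-1,\\[2pt]\max\{\phi(S_i(\theta))-S_i(\theta),\ \psi(S_i(\theta))-2\alpha\kappa\},&y_i=+1.\end{cases}$$
The feasible set is
$$\mathcal U=\{(\theta,\alpha):\|\theta\|\le1,\ c_\phi\|\theta\|\le\alpha\le\max\{c_\phi,G/\kappa\}\},$$
where $c_\phi$ is the constant in their cone constraint. The upper limit on $\alpha$ loses nothing, since beyond it the first term of each maximum is active. The robust risk is $R(\theta):=\min_{\alpha}L(\theta,\alpha)$, and the *excess risk* is $R(\hat\theta)-\min_{\|\theta\|\le1}R(\theta)$. Both refer to the agents' true features and costs.

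### 5.3 Subgradients from Manipulated Responses

Let $s:=q^{1/(q-1)}\in(1,3)$. Since $g_i^*$ is homogeneous of degree $q$, every negative agent satisfies
$$S_i(\theta)=\Phi_i(s\theta)/s.\tag{2}$$
Her best response to the amplified classifier $s\theta$ is therefore a subgradient of her score at $\theta$. Moreover, $\Phi_i$ is a maximum over responses, so *every* response, honest or not, is the slope of an affine minorant of $S_i$.

Accordingly, at $u=(\theta,\alpha)$ the learner posts $\theta'=\theta$ and $\theta''=s\theta$. For a negative agent with responses $z',z''$, define:

- $\hat S$, the projection of $\langle z',\theta\rangle$ onto $[-G,2G]$;
- $\bar z:=z''\mathbf 1\{\|z''\|\le M_0\}$, for a constant $M_0=M_0(p,G)$ specified in Appendix B;
- $\hat F_i:=(\psi'(\hat S)\,\bar z,\ \delta)$.

For a positive agent, $x_i$ is observed, and $\hat F_i$ is an exact subgradient of $L_i$.

**Lemma 5.2.** *Under Assumption 5.1, this construction satisfies Assumption 3.1. The constants $B,D,C_0$ depend only on $p,G,\phi,\delta,\kappa$.*

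**Theorem 5.3.** *Suppose Assumption 5.1 holds and $\lambda m\le n$. Run Algorithm 1 with $K=\lceil(n/\lambda m)^{2/3}\rceil$. At every $\gamma$-rational profile,*
$$\mathbb E\Big[R(\hat\theta)-\min_{\|\theta\|\le1}R(\theta)\Big]\le C\Big(\Big(\frac{\lambda m}{n}\Big)^{1/3}+\gamma\Big),$$
*where $C$ depends only on $p,G,\phi,\delta,\kappa$.*

*Remark.* With myopic agents, inequality (3) in Appendix A gives accuracy $\epsilon$ in $O(\epsilon^{-2})$ epochs, independently of $n$ and $d$. The bound in [MCM+22] requires at least order $\epsilon^{-4}$ epochs, with polynomial factors in both. Their method, however, uses only loss values and does not need to know $p$.

The method also controls the loss incurred during the interaction.

**Corollary 5.4.** *Suppose Assumption 5.1 holds, $\phi$ is Lipschitz, $m=1$ and $T\ge4$. Let each agent's payoff be her undiscounted utility $\frac1T\sum_t\pi_i(z_{i,t};\theta_t)$. There is a learner such that, at every $0$-rational profile,*
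$$\mathbb E\Big[\frac1{nT}\sum_{t,i}\ell(z_{i,t},y_i;\theta_t)-\min_{\|\theta\|\le1}\frac1n\sum_i\ell(b_i(\theta),y_i;\theta)\Big]\le C\big(n^{-1/4}+T^{-1/3}\big),$$
*where $C$ depends only on $p,G,\phi$.*

The proofs for this section are in Appendix B.

## 6 Lower Bounds

In this section we use the model of Section 5 with $G=2$ and $\delta=0$. A learner is any randomized algorithm that follows the protocol of Section 3.

### 6.1 Acceptance Stakes

**Theorem 6.1.** *Fix $p>1$ and a function $\phi$ as in Assumption 5.1 with $\phi'(0)=0$, such as the logistic one. There are constants $c,C>0$, depending only on $p$ and $\beta$, with the following property. Let $n=mN$, $1\le\lambda\le cN$ and $d\ge CN^2\log N$. Consider any learner, with any number of epochs, facing coalitions of size $m$ with acceptance stakes.*

*(a) There are an environment and a $0$-rational profile at which the expected excess risk is at least $c(\lambda m/n)^{1/3}$.*

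*(b) Suppose the expected excess risk under myopic play is below $c(\lambda m/n)^{1/3}$ in every environment. Then, in some environment, a coalition gains at least $c(\lambda m/n)^{1/3}$ per member by deviating from the myopic profile.*

Part (a) matches Theorem 5.3. Part (b) does not involve Definition 3.1. Together with Theorem 4.1(b), it shows that $(\lambda/n)^{1/3}$ is the smallest order of $\epsilon$ for which a learner can be both $\epsilon$-accurate and $\epsilon$-incentive compatible.

### 6.2 Accumulated Utility

An acceptance stake is discontinuous in $\hat\theta$, so one might suspect that it is the source of the difficulty. The next theorem gives the same bound when agents care only about the utilities $\pi_i$.

**Theorem 6.2.** *Fix $p>1$, and let $\phi=0$ and $m=1$. Let payoffs be accumulated utilities with deployment weight $\Lambda$. There are constants $c,C>0$, depending only on $p$, with the following property. Suppose $n$ is even, $C\le\Lambda\le\sqrt n$, $\gamma\in(0,1)$ and $d\ge Cn^2\log(nT/\gamma)$. For every learner with $T$ epochs, there are an environment and a $\gamma$-rational profile at which the expected excess risk is at least $c(\Lambda/n)^{1/3}$.*

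In the construction, half of the agents misrepresent their features and the other half monitor them. To discover the monitors' costs, the learner must post a classifier that exposes on the order of $\epsilon^{-2}$ agents of the first half. If an exposed agent has abandoned the collusive plan, the monitors imitate a different cost function. An accurate learner then returns a classifier that is worse for the deviator. The expected punishment is of order $\Lambda/(n\epsilon^2)$, while following the plan costs only $O(\epsilon)$.

Both theorems are proved in Appendix C.

*Remark.* As in Definition 3.1, rationality in these theorems is evaluated in expectation over a random environment, and only against the switch to myopic play. We do not show that the constructed profiles resist every other deviation.

## 7 Conclusion

This paper shows that robust strategic classification with homogeneous costs remains learnable when fully patient agents manipulate the training process. Secret sampling achieves excess risk $O((\lambda/n)^{1/3})$ at every rational profile, and in the worst case over dimensions no learner does better. The optimal rate remains open in fixed dimension, at a fixed positive Wasserstein radius, and for exact Nash equilibria of the unrestricted game. We also do not know whether the regret exponent $1/4$ in Corollary 5.4 is optimal.

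## A Results for the Proof of Theorem 4.1

### A.1 Lemmas for Theorem 4.1

**Lemma A.1.** *Fix $\omega$ and two profiles that differ only on one coalition. The total variation distance between the two laws of the transcript is at most $\upsilon$, where $\upsilon=mK/n$ for Algorithm 1 and $\upsilon=Bm\sqrt K/(n\varsigma)$ for the Gaussian variant. Consequently, every $\gamma$-rational profile satisfies*
$$\frac1n\sum_i\mathbb E\,\bar r_i\le\lambda\upsilon+\gamma .$$

*Proof.* For Algorithm 1, use the same indices $I_1,\dots,I_K$ in both runs. Suppose none of them belongs to the coalition. By induction on $k$, the runs post the same decisions, receive the same responses from $I_k$, and make the same update. This event fails with probability at most $mK/n$.

For the Gaussian variant, the transcript is a function of $F_1,\dots,F_K$. Given $F_1,\dots,F_{k-1}$, the vector $F_k$ is Gaussian with covariance $\varsigma^2I$ in both runs, and its two means differ by at most $2Bm/n$. The chain rule bounds the Kullback–Leibler divergence by $2KB^2m^2/(n\varsigma)^2$. Pinsker's inequality gives the stated $\upsilon$.

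When a coalition switches to myopic play, its sacrifices vanish, and each member's expected stake changes by at most $\lambda\upsilon$. By Definition 3.1, the coalition's expected average sacrifice is at most $\lambda\upsilon+\gamma$. Averaging over coalitions, weighted by size, proves the last claim. ∎

**Lemma A.2.** *Let $\tilde B=B$ for Algorithm 1 and $\tilde B=(B^2+\varsigma^2d_u)^{1/2}$ for the Gaussian variant. With $\eta=D/(\tilde B\sqrt K)$, every profile satisfies*
$$\mathbb E\big[L(\hat u)-\min L\big]\le\frac{\tilde BD}{\sqrt K}+\frac{2C_0}{n}\sum_i\mathbb E\,\bar r_i.\tag{3}$$

*Proof.* Condition on $\omega$ and fix $u^\star\in\mathcal U$. Projection is non-expansive, so
$$\|u_{k+1}-u^\star\|^2\le\|u_k-u^\star\|^2-2\eta\langle F_k,u_k-u^\star\rangle+\eta^2\|F_k\|^2 .$$
Summing and using $\mathbb E\|F_k\|^2\le\tilde B^2$ gives
$$\sum_k\mathbb E\langle F_k,u_k-u^\star\rangle\le\tilde BD\sqrt K .$$

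The point $u_k$ and all responses in round $k$ are determined before the learner draws its randomness for that round. Hence the conditional mean of $F_k$ is $\frac1n\sum_i\hat F_i$. Averaging (1) over $i$ yields
$$\mathbb E[L(u_k)-L(u^\star)]\le\mathbb E\langle F_k,u_k-u^\star\rangle+\frac{C_0}{n}\sum_i\sum_{t\in\{2k-1,2k\}}\mathbb E\,r_i(z_{i,t};\theta_t).$$
Average over $k$, use $T=2K$ and the convexity of $L$, optimize over $u^\star$, and take the expectation over $\omega$. ∎

### A.2 Proof of Theorem 4.1

The first bound in (a) follows by inserting Lemma A.1 into (3). The second follows from $(n/\lambda m)^{2/3}\le K\le2(n/\lambda m)^{2/3}$.

For (b), leaving the myopic strategy raises a member's expected stake by at most $\lambda mK/n$, and it cannot lower her sacrifice.

For (c), use $\tilde B\le B+\varsigma\sqrt{d_u}$. With the stated $\varsigma$, both $\varsigma\sqrt{d_u}/(B\sqrt K)$ and $\lambda\upsilon$ equal $(\lambda m\sqrt{d_u}/n)^{1/2}$. ∎

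## B Wasserstein Distributionally Robust Strategic Classification

### B.1 Proofs of Lemma 5.2 and Theorem 5.3

For a negative agent, $L_i$ is convex because $S_i$ is convex and $\psi$ is convex and non-decreasing. For a positive agent, $S_i$ is linear, so $L_i$ is a maximum of convex functions. The bounds $B$ and $D$ are immediate from the construction, and (1) holds with no error for positive agents.

Fix a negative agent and drop her index. Let $r'$ and $r''$ be her two sacrifices. On the unit ball, $S$ takes values in $[-G,2G]$.

*Step 1: the slope.* We claim that, for all $\|\theta^\circ\|\le1$,
$$S(\theta^\circ)\ge S(\theta)+\langle\bar z,\theta^\circ-\theta\rangle-r''.\tag{4}$$
By (2),
$$S(\theta^\circ)\ge\frac{\pi(z'';s\theta^\circ)}s=\frac{\pi(z'';s\theta)}s+\langle z'',\theta^\circ-\theta\rangle=S(\theta)-\frac{r''}s+\langle z'',\theta^\circ-\theta\rangle .$$
Since $s>1$, this proves (4) when $\|z''\|\le M_0$.

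Assumption 5.1(ii) implies $g(v)\ge G^{1-p}\|v\|^p/p$. Choose $M_0>G$ so that $G^{1-p}t^p/p-3t\ge3G$ for all $t\ge M_0-G$. If $\|z''\|>M_0$, then $v=z''-x$ satisfies
$$r''=g^*(s\theta)+g(v)-\langle v,s\theta\rangle\ge3G .$$
In this case (4) holds with $\bar z=0$.

*Step 2: the score.* Choose $c_1=c_1(p,G)\ge3G$ so that $G\big((1+t)^q-1-qt\big)/q\le c_1t^2$ for $|t|\le1/2$. For such $t$ and any $\theta$,
$$\Phi(\theta)-r'+t\langle z',\theta\rangle=\pi(z';(1+t)\theta)\le\Phi((1+t)\theta)\le\Phi(\theta)+tS(\theta)+c_1\|\theta\|^qt^2 .$$
Hence
$$t\big(\langle z',\theta\rangle-S(\theta)\big)\le r'+c_1\|\theta\|^qt^2\qquad(|t|\le1/2).\tag{5}$$

Now let $\|\theta\|\le1$ and put $E:=|\hat S-S(\theta)|$. Then $E\le3G$ and $E\le|\langle z',\theta\rangle-S(\theta)|$. Taking $|t|=E/(2c_1)$ with the appropriate sign in (5) gives $E^2\le4c_1r'$.

*Step 3: composition.* Convexity and $\beta$-smoothness of $\psi$ give
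$$\psi(S(\theta^\circ))\ge\psi(\hat S)+\psi'(\hat S)\big(S(\theta^\circ)-\hat S\big)\ge\psi(S(\theta))-\frac\beta2E^2+\psi'(\hat S)\big(S(\theta^\circ)-S(\theta)\big).$$
Since $0\le\psi'(\hat S)\le\psi'(2G)$, Steps 1 and 2 yield (1) with $C_0=\max\{2\beta c_1,\psi'(2G)\}$. This proves Lemma 5.2.

Theorem 5.3 follows from Theorem 4.1(a), because $R(\hat\theta)\le L(\hat u)$ and $\min R=\min L$. ∎

### B.2 Proof of Corollary 5.4

Take $\delta=0$ and $\kappa=1$, and fix $\alpha=G$. Then $L$ is the ordinary strategic risk on the unit ball, and Lemma 5.2 still applies. Let
$$K=\big\lfloor\min\{\sqrt n,(T/4)^{2/3}\}\big\rfloor,\qquad H=\big\lfloor T/(2K^{3/2})\big\rfloor .$$
These choices give $T/(2\sqrt K)\le2KH\le T/\sqrt K$.

Run Algorithm 1, holding each posted classifier for $H$ epochs. From each of the two blocks of round $k$, use the response of $I_k$ in a privately and uniformly drawn epoch. Post $\hat\theta$ in all remaining epochs.

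The stakes $\frac1T\sum_t\Phi_i(\theta_t)$ are bounded by a constant. The coupling in Lemma A.1 is unchanged, so $\bar r:=\frac1n\sum_i\mathbb E\,\bar r_i\le CK/n$. The proof of Lemma A.2, together with $K^2\le n$, gives
$$\mathbb E[L(\hat u)-\min L]\le\frac C{\sqrt K}+\frac{C_0T}{KH}\,\bar r\le\frac C{\sqrt K}+\frac{CK^{3/2}}n\le\frac{C}{\sqrt K},$$
where $C$ may change between occurrences.

Training occupies at most a fraction $1/\sqrt K$ of the epochs, and the myopic loss is bounded during training. It remains to compare actual and myopic losses. Apply (5) with $|t|=\min\{1/2,\sqrt r\}$. A response with sacrifice $r$ changes the score, and hence the loss, by at most $C(\sqrt r+r)$. By Jensen's inequality, the average change is at most $C(\sqrt{\bar r}+\bar r)\le C/\sqrt K$.

The total is $O(1/\sqrt K)=O(n^{-1/4}+T^{-1/3})$. ∎

## C Results for the Proofs of Theorems 6.1 and 6.2

### C.1 The Construction and Two Lemmas

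All agents in this appendix are negative. Put
$$\epsilon=c_0(\lambda/N)^{1/3},\qquad h=3\epsilon,\qquad\rho=\sqrt{1-2h^2},\qquad a=\frac1{16N},\qquad M=\frac1{256\epsilon^2}.$$
For Theorem 6.2, read $N=n/2$ and $\lambda=\Lambda$.

Constants written $C$ within the proofs depend only on $p$ and $\beta$, and not on $c_0$. We choose $c_0$ first and the constants in the theorem statements afterwards. Since $\epsilon\sqrt N\ge c_0N^{1/6}$, we may assume that $\epsilon$, $1/N$ and $1/(\epsilon\sqrt N)$ are smaller than any given constant.

Fix a unit vector $e\in\mathbb R^d$. Let $\mu,w,\xi_1,\dots,\xi_N,w_1,\dots,w_N$ be a uniformly random orthonormal family in $e^\perp$. This family is the state $\omega$. Define
$$x_i=-\epsilon\mu-\xi_i,\qquad\tilde\xi_i=\rho\xi_i+hw+hw_i,\qquad\tilde x_i=-\epsilon\mu-\tilde\xi_i .$$
Then $\|x_i-\tilde x_i\|^2=2-2\rho\le4h^2$.

Let $X=(x_1,\dots,x_N)$, and let $X^{(i)}$ be $X$ with $x_i$ replaced by $\tilde x_i$. Replacing $\xi_i$ by $\tilde\xi_i$ leaves $(\mu,\xi_1,\dots,\xi_N)$ a uniformly random orthonormal family. Therefore
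$$(\mu,X^{(i)})\ \text{and}\ (\mu,X)\ \text{have the same law.}\tag{6}$$

An agent *imitates* a feature vector or a cost if she responds as a myopic agent with that feature vector or cost would.

**Lemma C.1.** *Let $g^*(\theta)=\zeta\|\theta\|^q/q$ with $\zeta=c'\epsilon$. An agent with cost $g$ who imitates features within distance $6\epsilon$ of her own sacrifices at most $C(p,c')\,\epsilon$ per epoch.*

*Proof.* Here $g(v)=\zeta\|v/\zeta\|^p/p$. For $\|\theta\|\le3$, her total modification $v$ has norm at most $3^{q-1}\zeta+6\epsilon$. Each term of the sacrifice $g^*(\theta)+g(v)-\langle v,\theta\rangle$ is therefore $O(\epsilon)$. ∎

**Lemma C.2 (Tracing).** *Let $\chi\in(0,1)$ and $d\ge CN^2\log(NT/\chi)$. Let $\vartheta_1,\dots,\vartheta_T$ be vectors in the unit ball, computed from a list of features and independent randomness.*

*(a) If the list is $X$, then with probability at least $1-\chi$ the following hold for all $t$:*

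- *$|\langle\vartheta_t,w\rangle|\le a$, and $|\langle\vartheta_t,w_j\rangle|\le a$ for all $j$;*
- *if $\langle\vartheta_t,\mu\rangle\ge1/4$, then $J_t:=\{i:\langle\vartheta_t,\xi_i\rangle\ge a/\epsilon\}$ has at least $M$ elements.*

*(b) If the list is $X^{(i)}$, then with probability at least $1-\chi$ the following hold for all $t$:*

- *$|\langle\vartheta_t,w_j\rangle|\le a$ for all $j\ne i$;*
- *if $\langle\vartheta_t,\tilde\xi_i\rangle\ge a/\epsilon$, then $\langle\vartheta_t,w\rangle\ge2a$ and $\langle\vartheta_t,w_i\rangle\ge2a$.*

*Proof.* Let $y$ be a fixed linear combination of the orthonormal family that is orthogonal to every listed feature. By rotation invariance, given the list, $y$ is uniform on a sphere in a subspace of dimension $d-N-1$. The spherical cap bound [Bal97, Lemma 2.2] gives
$$\Pr\big(|\langle\vartheta_t,y\rangle|>a\|y\|\big)\le2\exp\big(-(d-N-1)a^2/2\big).$$
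In each part we apply this to $N+2$ vectors $y$ and take a union bound over these vectors and over $t$.

For (a), use $w$, the $w_j$, and $\nu:=\mu-\epsilon\sum_i\xi_i$. The last vector satisfies $\langle\nu,x_i\rangle=-\epsilon+\epsilon=0$ and $\|\nu\|\le2N$. On the good event, $|\langle\vartheta_t,\nu\rangle|\le1/8$. Thus $\langle\vartheta_t,\mu\rangle\ge1/4$ implies
$$\sum_i\langle\vartheta_t,\xi_i\rangle\ge\frac1{8\epsilon}.$$
The indices outside $J_t$ contribute at most $Na/\epsilon=1/(16\epsilon)$. Those in $J_t$ contribute at most $\|\sum_{i\in J_t}\xi_i\|=\sqrt{|J_t|}$. Hence $|J_t|\ge M$.

For (b), use the $w_j$ with $j\ne i$, together with $w-h\tilde\xi_i$ and $w_i-h\tilde\xi_i$. These vectors are orthogonal to $X^{(i)}$ and have norm at most $1$. If $\langle\vartheta_t,\tilde\xi_i\rangle\ge a/\epsilon$, both inner products in the claim are at least $ha/\epsilon-a=2a$. ∎

### C.2 Proof of Theorem 6.1

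Coalition $i\in[N]$ consists of $m$ identical agents who act identically. All agents have the cost of Lemma C.1 with $\zeta=\epsilon/4$. Subtracting a constant from $\phi$, we have $t\le\psi(t)\le t+\beta t^2/2$.

Whenever the agents imitate a list of features, $\hat\theta$ is a function of that list and independent randomness. We apply Lemma C.2 to this single vector with $\chi=N^{-2}$, and write $J$ for the corresponding index set.

*Step 1: accuracy forces exposure.* First let the true features be $X$, and let all agents be myopic. Since $\|\frac1N\sum_i\xi_i\|=N^{-1/2}$,
$$R(\theta)\ge-\epsilon\langle\mu,\theta\rangle-N^{-1/2},\qquad R(\mu)\le-\tfrac34\epsilon+\beta\epsilon^2 .$$
The excess risk of $\theta$ is therefore at least $\epsilon(5/8-\langle\mu,\theta\rangle)$.

If the expected excess risk is at least $\epsilon/8$, then (a) holds for the myopic profile and (b) is vacuous. Otherwise $\mathbb E\langle\mu,\hat\theta\rangle\ge1/2$, so $\Pr(\langle\mu,\hat\theta\rangle\ge1/4)\ge1/3$. The random pseudonyms make the coalitions exchangeable. By Lemma C.2(a), every $i$ satisfies
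$$\Pr\nolimits_X(i\in J)=\frac{\mathbb E|J|}{N}\ge\Big(\frac13-\chi\Big)\frac MN .$$

By (6), this is also the probability that $\langle\hat\theta,\tilde\xi_i\rangle\ge a/\epsilon$ when the list is $X^{(i)}$. The two parts of Lemma C.2 now give
$$\Pr\nolimits_{X^{(i)}}\big(\langle\hat\theta,w\rangle>a\big)-\Pr\nolimits_X\big(\langle\hat\theta,w\rangle>a\big)\ge\Big(\frac13-\chi\Big)\frac MN-2\chi\ge\frac M{4N}.\tag{7}$$

Note that $\lambda M/(4N)=\epsilon/(1024c_0^3)$. Choose $c_0$ so that this exceeds the sacrifice in Lemma C.1 by at least $\epsilon$.

*Step 2: proof of (b).* Keep the true features $X$, and give every agent the stake $\lambda\mathbf 1\{\langle\hat\theta,w\rangle>a\}$. By (7), coalition $i$ gains at least $\epsilon$ per member by imitating $\tilde x_i$.

*Step 3: proof of (a).* Now let the true features be $\tilde x_1,\dots,\tilde x_N$. Give every agent the stake $\lambda\mathbf 1\{\langle\hat\theta,-w\rangle\ge-a\}$, and let each coalition $i$ imitate $x_i$.

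If coalition $i$ switches to myopic play, the list changes from $X$ to $X^{(i)}$. By (7), it loses more in stake than it saves in sacrifice. The profile is therefore $0$-rational.

The true risk satisfies
$$R(\theta)\ge-\epsilon-h\langle w,\theta\rangle-N^{-1/2},\qquad R(w)\le-\tfrac{11}4\epsilon+4\beta\epsilon^2 .$$
Given $X$, the vector $w$ is symmetrically distributed, so $\mathbb E\langle w,\hat\theta\rangle=0$. The expected excess risk is thus at least $\epsilon$. ∎

### C.3 Proof of Theorem 6.2

Set $\chi=\gamma N^{-2}$. There are $N$ *members* and $N$ *monitors*. Every monitor has features $-e$ and one of two costs, defined through their conjugates:
$$g_\pm^*(\theta)=\frac{\epsilon}{2q^2}\,\Gamma_\pm(\theta)^q,\qquad\Gamma_\pm(\theta):=\max\big\{\tfrac12\|\theta\|,\ \langle\theta,\mu\mp e/4\rangle\big\}.$$
Each $\Gamma_\pm$ is convex, homogeneous of degree one, and lies between $\frac12\|\theta\|$ and $\frac54\|\theta\|$. Hence $g_\pm$ satisfies Assumption 5.1 for small $\epsilon$. The monitors break ties using only $\mu$ and $\theta$.

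Let $Q_\pm(\theta):=-\langle\mu,\theta\rangle+\Gamma_\pm(\theta)^q/(2q)$. The inequality $t^q\ge1+q(t-1)$ gives, on the unit ball,
$$Q_\pm(\theta)\ge Q_\pm(\mu)\mp\langle e,\theta\rangle/8.\tag{8}$$
Along the curve $\mu\cos t\pm e\sin t$, the function $Q_\pm$ has derivative $-1/8$ at $t=0$. So there is $\Delta\in(0,1/8]$, depending only on $p$, such that $\min_{\|\theta\|\le1}Q_\pm\le Q_\pm(\mu)-\Delta$.

The members have the cost of Lemma C.1 with $\zeta=\Delta\epsilon/8$. All stakes below are at most $C\Lambda$ in absolute value.

*Step 1: two reference runs.* In run $\pm$, member $i$ has features $e+x_i$, the monitors have cost $g_\pm$, and everyone is myopic. The two runs share the state, the pseudonyms and the learner's coins. Their risks satisfy
$$2R_\pm(\theta)=\epsilon Q_\pm(\theta)-\Big\langle\frac1N\sum_i\xi_i,\theta\Big\rangle+\zeta\|\theta\|^q .$$
By (8), twice the excess risk of $\theta$ is at least $\epsilon(3\Delta/4\mp\langle e,\theta\rangle/8)$.

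If either run has expected excess risk at least $\Delta\epsilon/8$, the theorem holds for that myopic profile. We may therefore assume that the outputs satisfy
$$\mathbb E\langle e,\hat\theta^+-\hat\theta^-\rangle\ge8\Delta.\tag{9}$$

Let $\tau$ be the first epoch with $\theta_\tau\ne0$ and $\langle\theta_\tau,\mu\rangle\ge\|\theta_\tau\|/4$. Set $\tau=\infty$ if there is none. At any earlier nonzero $\theta_t$, both $\Gamma_\pm$ equal $\|\cdot\|/2$ in a neighborhood of $\theta_t$. At $\theta_t=0$, a monitor makes no modification. Hence the two runs post the same $\theta_1,\dots,\theta_\tau$, and they coincide entirely if $\tau=\infty$.

Up to epoch $\tau$, the posted classifiers also agree with those of a third run, in which the monitors always answer as if $\Gamma_\pm=\|\cdot\|/2$. That run depends only on the members' feature list and independent randomness. We apply Lemma C.2 to its normalized classifiers, leaving zero vectors unchanged. When $\tau<\infty$, write $\vartheta=\theta_\tau/\|\theta_\tau\|$ and $J=J_\tau$.

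*Step 2: run $-$ hurts the exposed members.* Let $W_i^\pm$ be member $i$'s stake in run $\pm$. Let $\mathcal F$ be generated by $\mu$, $X$ and $\theta_{\le\tau}$. Define
$$A_i(\mu,X,\theta_{\le\tau}):=\mathbb E[W_i^+-W_i^-\mid\mathcal F],\qquad Y:=\mathbb E\big[\langle e,\hat\theta^+-\hat\theta^-\rangle\mid\mathcal F\big].$$

The event $\mathcal E=\{\tau<\infty,\ |J|\ge M\}$ and the set $J$ are $\mathcal F$-measurable. On $\mathcal E$, the average of $x_i$ over $J$ has norm at most $\epsilon+M^{-1/2}=17\epsilon$. The training part of each stake is bounded by $C$, and $g^*(\hat\theta)\le\epsilon$. Consequently, on $\mathcal E$,
$$\frac1{|J|}\sum_{i\in J}A_i\ge\Lambda Y-C-C\Lambda\epsilon .$$
Writing $(\cdot)_+$ for the positive part, it follows that $\sum_{i\in J}(A_i)_+\ge M(\Lambda Y-C-C\Lambda\epsilon)$ on $\mathcal E$.

We have $Y=0$ when $\tau=\infty$, and $|Y|\le2$ always. By (9) and Lemma C.2(a), $\mathbb E[Y\mathbf 1_{\mathcal E}]\ge8\Delta-2\chi$. The members are exchangeable, so every $i$ satisfies
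$$\mathbb E\big[\mathbf 1\{\tau<\infty,\ i\in J\}(A_i)_+\big]\ge\frac MN\big(\Lambda(8\Delta-2\chi)-C-C\Lambda\epsilon\big)\ge\frac{4\Delta\Lambda M}N.\tag{10}$$
The last step uses that $\Lambda$ exceeds a sufficiently large constant.

*Step 3: the collusive profile.* Let member $i$ have true features $e+\tilde x_i$, and let the monitors have true cost $g_+$. The strategies are as follows.

- Member $i$ imitates $e+x_i$.
- The monitors are myopic before epoch $\tau$.
- On seeing $\theta_\tau$, the monitors *accuse* $i$ if it is the only index with $\langle\vartheta,w_i\rangle>a$.
- If $i$ is accused and $A_i(\mu,X^{(i)},\theta_{\le\tau})>0$, they *punish* by imitating $g_-$ from epoch $\tau$ onward. Otherwise they remain myopic.

Under this profile, Lemma C.2(a) shows that punishment has probability at most $\chi$. A monitor who switches to myopic play changes nothing outside that event, and her sacrifice is bounded by $C$ on it. She therefore gains at most $C\Lambda\chi\le\gamma$.

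*Step 4: a member's payoff from following the plan.* Without punishment, the transcript is that of run $+$. Put $\Theta=\frac1T\sum_t\theta_t^++\Lambda\hat\theta^+$. Member $i$'s true stake in run $+$ is
$$W_i^++\langle\tilde x_i-x_i,\Theta\rangle,\qquad\text{where}\quad\tilde x_i-x_i=(1-\rho)\xi_i-h(w+w_i).$$

Run $+$ depends on the state only through $(\mu,X)$, so $\mathbb E\langle w+w_i,\Theta\rangle=0$. By exchangeability and $\Lambda\le\sqrt n$,
$$|\mathbb E\langle\xi_i,\Theta\rangle|=\Big|\mathbb E\Big\langle\frac1N\sum_j\xi_j,\Theta\Big\rangle\Big|\le\frac{3+\Lambda}{\sqrt N}\le C .$$
Also $1-\rho\le18\epsilon^2$. Together with Lemma C.1, this shows that her expected payoff is at least
$$\mathbb EW_i^+-C\epsilon-C\Lambda\chi.\tag{11}$$

*Step 5: a member's payoff from myopic play.* If $i$ switches, the members' list becomes $X^{(i)}$, in which her entry is her true one. The transcript is that of run $-$ on this list if the monitors punish, and that of run $+$ otherwise.

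The decision to punish is a function of $\omega$ and $\theta_{\le\tau}$. Both runs, and her stakes in them, depend on $\omega$ only through $(\mu,X^{(i)})$. By (6), her expected payoff is therefore
$$\mathbb EW_i^+-\mathbb E\big[\mathbf 1\{\text{punish}\}\,A_i(\mu,X^{(i)},\theta_{\le\tau})\big].$$

On the good event of Lemma C.2(b), no other member is accused, so the quantity in brackets is nonnegative. On that event it equals $(A_i)_+$ whenever $\tau<\infty$ and $\langle\vartheta,\tilde\xi_i\rangle\ge a/\epsilon$. By (6) and (10), her expected payoff is at most
$$\mathbb EW_i^+-\frac{4\Delta\Lambda M}N+C\Lambda\chi.\tag{12}$$

Now $4\Delta\Lambda M/N=\Delta\epsilon/(64c_0^3)$ and $\Lambda\chi\le\epsilon$. For small enough $c_0$, (11) exceeds (12). With Step 3, this shows that the profile is $\gamma$-rational.

*Step 6: the learner's error.* The true risk satisfies
$$2R(\theta)\ge-\epsilon-h\langle w,\theta\rangle-N^{-1/2},\qquad 2R(w)=-h+\zeta+\frac{\epsilon}{2^{q+1}q}\le-\frac52\epsilon .$$
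Under the collusive profile, $\hat\theta=\hat\theta^+$ except with probability at most $\chi$. Since $\mathbb E\langle w,\hat\theta^+\rangle=0$, we have $\mathbb E\langle w,\hat\theta\rangle\le2\chi$. The expected excess risk is therefore at least $\epsilon/2\ge c(\Lambda/n)^{1/3}$. ∎
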